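\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fC}{\Delta_\cap}
\newcommand{\pC}{\Delta_{\calP}}
\newcommand{\sm}{\smallsetminus}
\DeclareMathOperator{\fI}{FI}
\DeclareMathOperator{\CF}{CF}
\DeclareMathOperator{\pd}{pd}
\DeclareMathOperator{\reg}{reg}
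\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\str}{st}
\DeclareMathOperator{\Tot}{Tot}

\title{Resolutions of Neural Ideals and the Factor Complex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The factor complex of a neural code arises from its polar complex by
deleting the defective facets. We show that this deletion raises the
projective dimension of the Stanley--Reisner ideal at most
exponentially, regardless of the number of neurons, that exponential
growth occurs, and that no bound holds in the opposite direction. We
also determine when the two complexes coincide, and give a criterion
for the factor complex to be Cohen--Macaulay.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{neural code} is a family $C$ of subsets of
$[n]=\{1,\dots,n\}$, which we always take to be neither empty nor all
of $2^{[n]}$. Its neural ideal $J_C$ is usually not homogeneous, and so
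has no minimal graded resolution. To remedy this, G\"unt\"urk\"un,
Jeffries, and Sun~\cite{GJS} lift $J_C$ to a squarefree monomial ideal
in $2n$ variables, the \emph{polar ideal} $\calP(J_C)$. Its minimal
resolution specializes to the \emph{canonical resolution} of $J_C$.
Ruys de Perez, Matusevich, and Shiu~\cite{RMS} found a second lift, the
\emph{factor ideal} $\fI(C)$, and showed that its simplicial complex is
what remains of the complex of $\calP(J_C)$ once certain
\emph{defective} facets are removed.

Here we ask what removing the defective facets does to the resolution.
Both ideals yield free resolutions of $J_C$
(Proposition~\ref{prop:lifts}). If one of these is short, must the other
be short too? Our main result shows that the answer depends on the
direction. We write $\pd I$ for the projective dimension of an ideal $I$
as a module.

\begin{theorem}\label{thm:main-intro}
If $C$ is a code and $d=\pd\calP(J_C)$, then
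\[
\pd \fI(C) < (d+1)\,4^d ,
\]
whatever the number of neurons. Moreover,
\begin{itemize}
\item[(i)] for every $k\ge2$ there is a code $C$ with
$\pd\calP(J_C)\le k$ and $\pd\fI(C)>2^k/(4k)$, and
\item[(ii)] for every even $n\ge4$ there is a code $C$ on $n$ neurons
with $\pd\fI(C)\le 6$ and $\pd\calP(J_C)>n/2$.
\end{itemize}
\end{theorem}

Thus the largest value of $\pd\fI(C)$ among codes with
$\pd\calP(J_C)\le d$ is $2^{\Theta(d)}$. The base of the exponential
lies between $2$ and $4$, and we do not determine it. The upper bound
remains true when $\calP(J_C)$ is replaced by any squarefree monomial
lift of $J_C$. So the resolution coming from the factor ideal is always
within an exponential of the shortest that such a lift can give. By
(ii), the canonical resolution has no guarantee of this kind.

To prove the upper bound, we show that membership of a monomial in
$\fI(C)$ always has a certificate whose size depends only on $d$. The
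certificates form a poset with short chains, and we resolve $\fI(C)$
over this poset.

We also treat the case in which nothing is removed. The two ideals are
equal exactly when $C$ is \emph{lopsided} in the sense of
Lawrence~\cite{Lawrence} (Theorem~\ref{thm:equal}). This leads to a
characterization of the codes whose factor complex is Cohen--Macaulay,
and of those whose polar ideal has a linear resolution
(Theorem~\ref{thm:CM}).

The closest earlier work is the following. Examples in which the two
complexes differ appear in~\cite{RMS} and, in other language, in work of
Christensen and Kulosman~\cite{CK}. Kara and Lew~\cite{KaraLew} proved
the sharp bounds $\pd\calP(J_C)\le 2n-3$ and $\reg\calP(J_C)\le 2n-1$ for
$n\ge2$ (see also Chau~\cite{Chau}); these depend on $n$ and do not
involve the factor ideal. Geller, R.G., Seceleanu, and
Youngs~\cite{GRSY} showed, under mild nondegeneracy assumptions, that a
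quadratic polar ideal has a linear resolution exactly when the code is
inductively pierced. Theorem~\ref{thm:CM} treats generators of all
degrees. Like them, we use the substitution $y_i\mapsto x_i$, which
Novik, Postnikov, and Sturmfels~\cite{NPS} had applied to oriented
matroid ideals.

Geometrically, deleting defective facets is saturation by the irrelevant
ideal of $(\mathbb{P}^1)^n$. Adding irrelevant components is a known way
to shorten a resolution~\cite{BES,KLMXY}, and
Theorem~\ref{thm:saturation} limits what can be gained in this way for
squarefree monomial ideals on $(\mathbb{P}^1)^n$. Our proof uses an
inequality of Kalai and Meshulam~\cite{KM}. Bounds of a similar flavor,
for tolerance complexes of $d$-collapsible complexes, are due to Kim and
Lew~\cite{KimLew}.

\subsection*{Outline}
Section~\ref{sec:bkrd} recalls definitions and known facts, and
Section~\ref{sec:main} states our results. We prove the upper bound in
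Section~\ref{sec:upper} and the results on lopsided codes in
Section~\ref{sec:lopsided}. Section~\ref{sec:families} constructs the
codes in Theorem~\ref{thm:main-intro}(i) and (ii).

\section{Background}\label{sec:bkrd}

The elements of $[n]$ are \emph{neurons}, the elements of $C$ are
\emph{codewords}, and $C'=2^{[n]}\sm C$ is the \emph{complement} of $C$.
For $\sigma\subset\tau\subset[n]$, the \emph{interval}
$[\sigma,\tau]=\{c\mid\sigma\subset c\subset\tau\}$ has \emph{free
neurons} $\tau\sm\sigma$ and \emph{dimension} $|\tau\sm\sigma|$. The
symbol $\subset$ allows equality.

\smallskip\noindent
{\bf Convention.} We work in $R=\bbF_2[x_1,\dots,x_n]$ and
$S=R[y_1,\dots,y_n]$. Homology and the Cohen--Macaulay property are
taken over $\bbF_2$.

\subsection{Neural ideals, polar ideals, and factor ideals}
We follow~\cite{CIVY,GJS,RMS}. A \emph{pseudomonomial} is a product
$\phi=\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j)$ with
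$\sigma\cap\tau=\emptyset$. Its \emph{polarization} is
$\calP(\phi)=\prod_{i\in\sigma}x_i\prod_{j\in\tau}y_j$. Monomials of this
form are called \emph{transversal}. For $c\subset[n]$ we set
\[
\phi_c=\prod_{i\in c}x_i\prod_{j\notin c}(1-x_j)
\qquad\text{and}\qquad \mu_c=\calP(\phi_c).
\]
The \emph{neural ideal} is $J_C=\langle\phi_c\mid c\in C'\rangle$. It is
generated by its \emph{canonical form} $\CF(J_C)$, the set of
pseudomonomials in $J_C$ that are minimal under divisibility. It is also
the intersection of the primes
\[
P_Q=\langle x_j\mid j\notin\tau\rangle+\langle 1-x_i\mid i\in\sigma\rangle,
\]
where $Q=[\sigma,\tau]$ runs over the maximal intervals contained in $C$.
For any interval $Q=[\sigma,\tau]$, we write
$\calP(P_Q)=\langle x_j\mid j\notin\tau\rangle+\langle y_i\mid i\in\sigma\rangle$.

\begin{definition}
The \emph{polar ideal} and the \emph{factor ideal} of $C$ are
\[
\calP(J_C)=\langle\calP(\phi)\mid\phi\in\CF(J_C)\rangle
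\qquad\text{and}\qquad
\fI(C)=\bigcap_{Q}\calP(P_Q),
\]
where $Q$ runs over the maximal intervals contained in $C$. They are the
Stanley--Reisner ideals of the \emph{polar complex} $\pC(C)$ and the
\emph{factor complex} $\fC(C)$, respectively.
\end{definition}

These complexes have ground set $[n]\cup\overline{[n]}$, with $i$ standing
for $x_i$ and $\overline{i}$ for $y_i$. We denote by $m_F$ the squarefree
monomial with support $F\subset[n]\cup\overline{[n]}$. A neuron $i$ is a
\emph{defect} of $F$ if $F\cap\{i,\overline i\}=\emptyset$. A set with a
defect is \emph{defective}, and the other sets are \emph{effective}. The
effective sets are those of the form
\[
F_Q=\tau\cup\overline{[n]\sm\sigma}\qquad\text{for an interval }Q=[\sigma,\tau].
\]
We use the following facts.
\begin{enumerate}[(N1)]
\item\label{N1} A transversal monomial lies in $\calP(J_C)$ if and only
if it divides no $\mu_c$ with $c\in C$
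(\cite[Lemma~5.7]{CIVY} and \cite[Theorem~3.2]{GJS}).
\item\label{N2} The set $F_Q$ is a face of $\fC(C)$ if and only if
$Q\subset C$. It is a facet if and only if
$\prod_{i\in\sigma}x_i\prod_{j\notin\tau}(1-x_j)\in\CF(J_{C'})$
\cite[Theorem~3.3]{RMS}.
\item\label{N3} The facets of $\fC(C)$ are the effective facets of
$\pC(C)$ \cite[Proposition~5.2]{RMS}.
\end{enumerate}

\begin{example}\label{ex:1}
Let $C=\{\emptyset,12\}$, a code on two neurons. Then
$\calP(J_C)=\langle x_1y_2,\,x_2y_1\rangle$, and $\pC(C)$ is the cycle
with edges $12$, $2\bar2$, $\bar1\bar2$, and $1\bar1$. The edges $1\bar1$
and $2\bar2$ are defective. Deleting them leaves two disjoint edges, and
$\fI(C)=\langle x_1,x_2\rangle\cap\langle y_1,y_2\rangle$.
\end{example}

\subsection{Resolutions of squarefree monomial ideals}
A general reference is~\cite{MS}. Let $I$ and $I'$ be squarefree monomial
ideals, and let $I^\vee$ denote the Alexander dual of $I$. The
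multidegrees in the minimal resolution of $I$ are squarefree, and we
identify them with subsets of the ground set.
\begin{enumerate}[(H1)]
\item\label{H1} Projective dimension does not increase when $I$ is
replaced by $I:m$ for a monomial $m$ (by localization), or by the ideal
generated by the monomials of $I$ in a given subset of the variables (by
Hochster's formula).
\item\label{H2} We have $\pd(I\cap I')\le\pd I+\pd I'$ \cite{KM}.
\item\label{H3} If $I$ is nonzero and proper, then $\reg I^\vee=\pd I+1$
\cite{Terai}. The complex of $I$ is Cohen--Macaulay if and only if
$I^\vee$ has a linear resolution~\cite{ER}, and is sequentially
Cohen--Macaulay if and only if $I^\vee$ is componentwise
linear~\cite{HH}.
\item\label{H4} The ideal $I$ is componentwise linear if and only if the
linear part of its minimal resolution is acyclic~\cite{Romer,Yanagawa}.
\end{enumerate}
Here $I$ is \emph{componentwise linear} if, for each $e$, its elements of
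degree $e$ generate an ideal with a linear resolution. The \emph{linear
part} of a minimal resolution is obtained by replacing all matrix entries
of degree greater than one by zero. A complex of modules is
\emph{acyclic} if its homology vanishes in positive homological degrees.

By \ref{N2}, exchanging each $x_i$ with $y_i$ turns $\fI(C)^\vee$ into
$\calP(J_{C'})$ (compare \cite[Section~3]{CK}). Hence \ref{H3} gives
\begin{equation}\label{eq:duality}
\reg\calP(J_{C'})=\pd\fI(C)+1
\qquad\text{and}\qquad
\reg\fI(C')=\pd\calP(J_C)+1 .
\end{equation}

\subsection{Lopsided codes}
In this subsection $C$ may be any subset of $2^{[n]}$.

\begin{definition}
A set $A\subset[n]$ is \emph{shattered} by $C$ if
$\{c\cap A\mid c\in C\}=2^A$. It is \emph{strongly shattered} if it is the
set of free neurons of an interval contained in $C$. These sets form
simplicial complexes $\sh(C)\supset\str(C)$. We call $C$ \emph{lopsided}
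if $\sh(C)=\str(C)$.
\end{definition}

Lopsided sets are also called \emph{ample} or \emph{shattering-extremal}.
The two properties below are well known~\cite{Lawrence,BCDK}. First, the
definitions give
\begin{equation}\label{eq:complement}
A\in\sh(C')\iff[n]\sm A\notin\str(C),
\end{equation}
so $C$ is lopsided if and only if $C'$ is. Second, if $C$ is lopsided and
$Q$ is an interval, then $C\cap Q$ is lopsided on the free neurons of $Q$.
To see this, let $C_0$ and $C_1$ be the families obtained by fixing the
state of one neuron. Counting separately the sets that contain this neuron
and those that do not, we get
\[
|\str(C)|\le|\str(C_0)|+|\str(C_1)|\le|\sh(C_0)|+|\sh(C_1)|\le|\sh(C)|,
\]
so $C_0$ and $C_1$ are lopsided, and we can iterate.

\section{Main results}\label{sec:main}

We begin by placing the polar ideal and the factor ideal in a common
family. Theorems~\ref{thm:saturation} and~\ref{thm:families} then compare
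their resolutions, and Theorems~\ref{thm:equal} and~\ref{thm:CM} concern
the case in which the ideals agree.

\begin{definition}
Let $\pi\colon S\to R$ be the ring map with $x_i\mapsto x_i$ and
$y_i\mapsto1-x_i$. A \emph{lift} of $J_C$ is a squarefree monomial ideal
$I\subset S$ with $\pi(I)=J_C$. The \emph{irrelevant ideal} is
\[
\fb=\prod_{i=1}^n\langle x_i,y_i\rangle=\langle\mu_c\mid c\subset[n]\rangle .
\]
\end{definition}

A prime contains $\fb$ exactly when it contains both $x_i$ and $y_i$ for
some $i$. So passing from a squarefree monomial ideal $I$ to $I:\fb$ keeps
the effective facets of its complex and deletes the defective ones.

\begin{proposition}\label{prop:lifts}
Both $\calP(J_C)$ and $\fI(C)$ are lifts of $J_C$. If $I$ is any lift of
$J_C$, then $I:\fb=\fI(C)$, and $\pi$ takes the minimal resolution of $I$
to a free resolution of $J_C$.
\end{proposition}

\begin{theorem}[Deleting defective facets]\label{thm:saturation}
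Let $I\subset S$ be a nonzero squarefree monomial ideal with $\pd I\le d$.
Then
\[
\pd(I:\fb)\le(d+1)\binom{2d+1}{d}-1 .
\]
\end{theorem}

\begin{theorem}[Two families of codes]\label{thm:families}
\leavevmode
\begin{enumerate}[(1)]
\item For every $k\ge2$ there is a code $C$ with $\pd\calP(J_C)\le k$ and
$\pd\fI(C)>2^k/(4k)$.
\item For every $\ell\ge2$ there is a code $D$ on $2\ell$ neurons such that
$\reg\calP(J_D)\le7$ and $\fI(D)$ has a minimal generator of degree
$\ell+2$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:lifts} and Theorem~\ref{thm:saturation} are proved in
Section~\ref{sec:upper}, and Theorem~\ref{thm:families} in
Section~\ref{sec:families}.

\begin{proof}[Proof of Theorem~\ref{thm:main-intro}]
Apply Theorem~\ref{thm:saturation} to $I=\calP(J_C)$, using
Proposition~\ref{prop:lifts} and $\binom{2d+1}{d}\le4^d$. Part (i) is
Theorem~\ref{thm:families}(1). For (ii), take $C=D'$ with $D$ as in
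Theorem~\ref{thm:families}(2), and use~\eqref{eq:duality}.
\end{proof}

For regularity, the two ideals exchange roles.

\begin{corollary}
If $C$ is a code and $r=\reg\fI(C)$, then $\reg\calP(J_C)\le r\,4^{r-1}$,
and exponential growth in $r$ occurs. No function of $\reg\calP(J_C)$ alone
bounds $\reg\fI(C)$ for all codes.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main-intro} to complements and
use~\eqref{eq:duality}.
\end{proof}

We write $I(\sh(C))\subset R$ for the Stanley--Reisner ideal of $\sh(C)$.

\begin{theorem}[Codes without defective facets]\label{thm:equal}
For a code $C$, the following are equivalent:
\begin{enumerate}[(1)]
\item $\fC(C)=\pC(C)$,
\item $C$ is lopsided,
\item whenever $x_ig$ and $y_ih$ are minimal generators of $\calP(J_C)$,
we have $\operatorname{lcm}(g,h)\in\calP(J_C)$,
\item no multidegree in the minimal resolution of $\calP(J_C)$ contains a
pair $\{i,\overline i\}$, and
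\item $x_1-y_1,\dots,x_n-y_n$ is a regular sequence on $S/\calP(J_C)$.
\end{enumerate}
When these hold, the substitution $y_i\mapsto x_i$ takes the minimal
resolution of $\calP(J_C)$ to the minimal resolution of $I(\sh(C))$.
\end{theorem}

Condition (3) can be checked in time polynomial in the size of the
canonical form. Once the faces of the two complexes are interpreted
(Lemma~\ref{lem:faces}), the equivalence of (1) and (2) is a translation of
standard facts from~\cite{Lawrence,BCDK}. Condition (5) was established for
nondegenerate quadratic polar ideals in~\cite[Lemma~3.4]{GRSY}.

\begin{theorem}[Cohen--Macaulay factor complexes]\label{thm:CM}
Let $C$ be a code.
\begin{enumerate}[(1)]
\item The ideal $\calP(J_C)$ has a linear resolution (respectively, is
componentwise linear) if and only if $C$ is lopsided and $I(\sh(C))$ has
the same property.
\item The complex $\fC(C)$ is Cohen--Macaulay (respectively, sequentially
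Cohen--Macaulay) if and only if $C$ is lopsided and $\sh(C)$ has the same
property.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:equal} and~\ref{thm:CM} are proved in
Section~\ref{sec:lopsided}.

\begin{example}[Example~\ref{ex:1}, continued]\label{ex:2}
For $C=\{\emptyset,12\}$ we have $\pd\calP(J_C)=1$ and $\pd\fI(C)=2$. The
code shatters $\{1\}$ but does not strongly shatter it. Accordingly,
$\fC(C)$ is not Cohen--Macaulay, although $\pC(C)$ and $\sh(C)$ are.

By contrast, the code $\{\emptyset,1,12,123\}$ is lopsided, and its
shattered sets form three isolated points. Its polar ideal
$\langle x_2y_1,x_3y_1,x_3y_2\rangle$ equals its factor ideal. Its factor
complex, with facets $1\bar1\bar2\bar3$, $12\bar2\bar3$, and $123\bar3$, is
Cohen--Macaulay.
\end{example}

\section{Resolutions and defective facets}\label{sec:upper}

\subsection{Proof of Proposition~\ref{prop:lifts}}
Since $\CF(J_C)$ generates $J_C$, and $\calP(J_C)\subset\fI(C)$ by
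\ref{N3}, we have
\[
J_C=\pi(\calP(J_C))\subset\pi(\fI(C))\subset\bigcap_{Q\subset C}P_Q=J_C .
\]
So both ideals are lifts.

Let $I$ be a lift and $Q$ an interval. As $P_Q$ is prime, a monomial $m$
lies in $\calP(P_Q)$ if and only if $\pi(m)\in P_Q$. The set $F_Q$ is a
face of the complex of $I$ exactly when $I\subset\calP(P_Q)$, hence exactly
when $J_C\subset P_Q$. Thus all lifts have the same effective faces, and so
the same effective facets. Every facet of $\fC(C)$ is effective, so
$I:\fb=\fI(C)$.

It remains to show that $\operatorname{Tor}^S_j(S/I,R)=0$ for $j>0$. We
localize at a prime $\mathfrak p\supset\ker\pi$. For each $i$, one of
$x_i,y_i$ lies outside $\mathfrak p$; call the other one $z_i$. Then
$IS_{\mathfrak p}$ is extended from an ideal $I_0$ of
$S_0=\bbF_2[z_1,\dots,z_n]$. The ring $S_{\mathfrak p}$ is flat over $S_0$.
So is $R_{\mathfrak p}$, because $\pi$ maps $S_0$ isomorphically onto $R$.
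The localized Tor module is therefore
$\operatorname{Tor}^{S_0}_j(S_0/I_0,R_{\mathfrak p})=0$. \qed

\subsection{Proof of Theorem~\ref{thm:saturation}}
A monomial $m$ lies in $I:\fb$ exactly when $\fb\subset I:m$. The
generators of $\fb$ have degree $n$, but our first lemma shows that the
containment is already explained by generators of $I:m$ of degree at most
$d$. Its proof is a combinatorial form of the hypercohomology spectral
sequence on $(\mathbb{P}^1)^n$, and is akin to the proof of the topological
colorful Helly theorem in~\cite{KMHelly}.

\begin{lemma}\label{lem:certificate}
Let $T\subset S$ be a squarefree monomial ideal with $\fb\subset T$ and
$\pd T\le d$. Then every $\mu_c$, for $c\subset[n]$, is divisible by a
minimal generator of $T$ of degree at most $d$.
\end{lemma}

\begin{proof}
For a $\mathbb{Z}^{2n}$-graded $S$-module $M$, define a cochain complex
$\calK(M)$ of vector spaces by
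\[
\calK^q(M)=\bigoplus_{\dim Q=q}M_{F_Q},
\]
where $Q$ runs over the intervals in $2^{[n]}$. For $Q\subset Q'$ with
$\dim Q'=\dim Q+1$, the component of the differential from $M_{F_Q}$ to
$M_{F_{Q'}}$ is multiplication by the variable $m_{F_{Q'}}/m_{F_Q}$. No
signs are needed over $\bbF_2$. The functor $\calK$ is exact, and
$\calK(S)$ is the cellular cochain complex of the $n$-cube.

For $G\subset[n]\cup\overline{[n]}$, let $s(G)$ be the number of neurons
$i$ with $G\cap\{i,\overline i\}\ne\emptyset$. We claim that
\begin{equation}\label{eq:line-bundle}
H^q\big(\calK(S(-G))\big)=0\qquad\text{for }q\ne s(G).
\end{equation}
Indeed, $\calK(S(-G))$ is the subcomplex of $\calK(S)$ spanned by the
intervals $Q$ with $G\subset F_Q$. It is a tensor product, over $i\in[n]$,
of subcomplexes of the cochain complex of a segment. If $G$ contains
neither $i$ nor $\overline i$, the factor is the whole complex, with
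cohomology only in degree $0$. If $G$ contains one of them, the factor is
spanned by one endpoint and the edge, and is exact. If $G$ contains both,
the factor is spanned by the edge, in degree $1$. The K\"unneth formula
gives~\eqref{eq:line-bundle}.

Let $E$ be the minimal multigraded resolution of $T$, so that $E_j=0$ for
$j>d$. Let $E'$ be the sum of its summands $S(-G)$ with $s(G)\le d$. This
is a subcomplex, because the differential maps $S(-G)$ into summands
$S(-G')$ with $G'\subset G$. The image of $E'_0$ is the ideal $T'$
generated by those minimal generators of $T$ that involve at most $d$
neurons.

Form total complexes by placing $\calK^q(E_j)$ in cohomological degree
$q-j$. By~\eqref{eq:line-bundle}, the complex $\calK((E/E')_j)$ has
cohomology only in degrees $q\ge d+1$. As $j\le d$, we get
$H^0(\Tot\calK(E/E'))=0$. Hence the map
\[
H^0(\Tot\calK(E'))\longrightarrow H^0(\Tot\calK(E))\cong H^0(\calK(T))
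\]
is surjective. It factors through $H^0(\calK(T'))$, and $\calK(T)$ has no
terms in negative degrees. So every $0$-cocycle of $\calK(T)$ lies in
$\calK^0(T')$.

Since $\fb\subset T$, the tuple $(\mu_c)_{c\subset[n]}$ belongs to
$\calK^0(T)$. It is a cocycle, being the constant function on the vertices
of the cube. Thus every $\mu_c$ lies in $T'$. Finally, a divisor of $\mu_c$
that involves at most $d$ neurons has degree at most $d$.
\end{proof}

For the rest of this section, we fix $I$ and $d$ as in
Theorem~\ref{thm:saturation}, and set $N=\binom{2d+1}{d}$. For a monomial
$m$, let $\fa(m)$ be the ideal generated by the monomials of degree at most
$d$ in $I:m$. There are only finitely many ideals $I:m$, and each has
projective dimension at most $d$ by \ref{H1}.

\begin{lemma}\label{lem:count}
Each ideal $\fa(m)$ has at most $N$ minimal generators. Every strictly
increasing chain of nonzero ideals of the form $\fa(m)$ has at most $N$
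members.
\end{lemma}

\begin{proof}
We may extend scalars to an infinite field. Let $e=\max(0,2n-d-1)$. By the
Auslander--Buchsbaum formula, each nonzero ring $S/(I:m)$ has depth at
least $e$. So $e$ general linear forms are a regular sequence on all of
these rings at once. The quotient $\widetilde S$ of $S$ by these forms is a
polynomial ring in at most $d+1$ variables. Its space $V$ of polynomials of
degree at most $d$ has dimension at most $N$.

Because the sequence is regular, the minimal generators of $I:m$ map to
minimal generators of $(I:m)\widetilde S$. Those of degree at most $d$
therefore have linearly independent images in $V$. This proves the first
claim.

Let $V(m)\subset V$ be the image of the part of $\fa(m)$ of degree at most
$d$. It equals $V\cap(I:m)\widetilde S$, and it is nonzero if $\fa(m)$ is.
The Hilbert series of $S/(I:m)$ is that of
$\widetilde S/(I:m)\widetilde S$ divided by $(1-t)^e$. Hence $V(m)$
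determines the Hilbert function of $\fa(m)$ in degrees at most $d$. If
$\fa(m)\subsetneq\fa(m')$, these Hilbert functions differ, and so
$V(m)\subsetneq V(m')$. The second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saturation}]
Consider the finite set of ideals
\[
\calA=\{\fa(m)\mid m\text{ is a monomial in }I:\fb\},
\]
ordered by inclusion. By Lemma~\ref{lem:certificate}, applied to $T=I:m$,
each $\fa\in\calA$ contains $\fb$. In particular $\fa\neq0$ and
$I:\fa\subset I:\fb$. For $p\ge0$, set
\[
L_p=\bigoplus_{\fa_0\subsetneq\dots\subsetneq\fa_p\text{ in }\calA}(I:\fa_p).
\]
By Lemma~\ref{lem:count}, $L_p=0$ for $p\ge N$. Omitting one member of a
chain gives an inclusion of the corresponding summand of $L_p$ into a
summand of $L_{p-1}$. Adding these maps, and mapping $L_0$ to $I:\fb$ by
the inclusions, we obtain a multigraded complex
\begin{equation}\label{eq:resolution}
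0\longrightarrow L_{N-1}\longrightarrow\cdots\longrightarrow L_1
\longrightarrow L_0\longrightarrow I:\fb\longrightarrow0 .
\end{equation}

We check that~\eqref{eq:resolution} is exact in the multidegree of each
monomial $m$. If $m\notin I:\fb$, every term vanishes in this degree.
Suppose that $m\in I:\fb$. Each $\fa\in\calA$ is generated in degrees at
most $d$, so
\[
m\in I:\fa\iff\fa\subset I:m\iff\fa\subset\fa(m).
\]
Thus, in this degree, \eqref{eq:resolution} is the augmented chain complex
of the order complex of $\{\fa\in\calA\mid\fa\subset\fa(m)\}$. This poset
has the greatest element $\fa(m)$. Its order complex is a cone, which
proves exactness.

By Lemma~\ref{lem:count}, each $I:\fa$ is an intersection of at most $N$
ideals $I:g$, one for each minimal generator $g$ of $\fa$. So
$\pd L_p\le Nd$ by \ref{H1} and \ref{H2}. The exact
sequence~\eqref{eq:resolution} now gives $\pd(I:\fb)\le Nd+N-1$.
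\end{proof}

\begin{example}[Example~\ref{ex:2}, continued]
For $I=\langle x_1y_2,x_2y_1\rangle$ and $d=1$, the poset $\calA$ consists
of $\fa(x_1y_1)=\langle x_2,y_2\rangle$,
$\fa(x_2y_2)=\langle x_1,y_1\rangle$, and the unit ideal. The
complex~\eqref{eq:resolution} expresses $\fI(C)$ as the sum of
$I+\langle x_1y_1\rangle$ and $I+\langle x_2y_2\rangle$, which intersect
in $I$.
\end{example}

\section{Factor complexes and lopsided codes}\label{sec:lopsided}

\subsection{Proof of Theorem~\ref{thm:equal}}
We first describe all faces of the two complexes. For
$F\subset[n]\cup\overline{[n]}$, let $B(F)$ be the set of neurons $i$ with
$\{i,\overline i\}\subset F$. Let $Q(F)$ be the interval of those
$c\subset[n]$ such that $i\in c$ whenever $F\cap\{i,\overline i\}=\{i\}$,
and $i\notin c$ whenever $F\cap\{i,\overline i\}=\{\overline i\}$. Every
pair consisting of an interval and a subset of its free neurons equals
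$(Q(F),B(F))$ for exactly one $F$.

\begin{lemma}\label{lem:faces}
A set $F$ is a face of $\pC(C)$ if and only if $C\cap Q(F)$ shatters
$B(F)$. It is a face of $\fC(C)$ if and only if $C\cap Q(F)$ strongly
shatters $B(F)$.
\end{lemma}

\begin{proof}
The first statement is a form of~\cite[Corollary~5.2]{GJS}. As $\calP(J_C)$
has transversal generators, $F$ is a face of $\pC(C)$ exactly when no
maximal transversal divisor of $m_F$ lies in $\calP(J_C)$. These divisors
correspond to the subsets of $B(F)$, and \ref{N1} gives the claim.

By \ref{N2} and \ref{N3}, $F$ is a face of $\fC(C)$ exactly when it can be
enlarged to an effective face. It suffices to add one of $i,\overline i$
for each defect $i$. The sets obtained in this way are the $F_Q$ for which
$Q\subset Q(F)$ has free neurons $B(F)$. The second statement now follows
from \ref{N2}.
\end{proof}

The next lemma is an instance of the relabeling technique of~\cite{GPW}.

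\begin{lemma}\label{lem:specialize}
Let $E$ be a finite complex of finitely generated
$\mathbb{Z}^{2n}$-graded free $S$-modules whose basis elements have the
multidegrees of transversal monomials. Let $\widehat E$ be the complex of
$R$-modules obtained by substituting $y_i\mapsto x_i$ for all $i$. Then $E$
is acyclic if and only if $\widehat E$ is.
\end{lemma}

\begin{proof}
The complex $\widehat E$ is $\mathbb{Z}^n$-graded, and its basis elements
have squarefree degrees. Let $\alpha\in\mathbb{N}^n$ have support $A$. Both
$\widehat E_\alpha$ and $E_{A\cup\overline A}$ have bases indexed by the
basis elements of $E$ that involve only neurons in $A$, and their
differentials have the same matrices. So $\widehat E$ is acyclic if $E$ is.

Conversely, let $f$ be a nonzero linear form. If $E/fE$ is acyclic, the
long exact sequence gives $H_j(E)=fH_j(E)$ for $j>0$, so $E$ is acyclic by
Nakayama's lemma. Apply this to the forms $x_i-y_i$, one at a time.
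\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
(1)$\Leftrightarrow$(2). By Lemma~\ref{lem:faces}, (1) says that $C\cap Q$
is lopsided for every interval $Q$. As recalled in Section~\ref{sec:bkrd},
this is equivalent to (2).

(1)$\Leftrightarrow$(3). By \ref{N3}, (1) fails exactly when $\pC(C)$ has a
facet $W$ with a defect $i$. In that case $x_im_W$ and $y_im_W$ lie in
$\calP(J_C)$, while $m_W$ does not. So there are minimal generators $x_ig$
and $y_ih$ with $\operatorname{lcm}(g,h)\mid m_W$, and (3) fails.
Conversely, if $x_ig$ and $y_ih$ violate (3), then the support of
$\operatorname{lcm}(g,h)$ is a face, and every facet containing it has the
defect $i$.

(1)$\Rightarrow$(4). Let $\Delta$ be the restriction of $\pC(C)$ to a set
containing $i$ and $\overline i$. By Hochster's formula, it suffices to
show that $\Delta$ has no reduced homology. Set
\[
\Delta_1=\{F\mid F\cup\{i\}\in\Delta\}
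\qquad\text{and}\qquad
\Delta_2=\{F\mid F\cup\{\overline i\}\in\Delta\}.
\]
By (1), $\Delta=\Delta_1\cup\Delta_2$. If one of the two has no faces at
all, then $\Delta$ is a cone. Otherwise both are cones. No minimal nonface
contains both $i$ and $\overline i$, so
$\Delta_1\cap\Delta_2=\{F\mid F\cup\{i,\overline i\}\in\Delta\}$, which is
then also a cone. The Mayer--Vietoris sequence finishes the argument.

(4)$\Rightarrow$(5). Let $E$ be the minimal resolution of $S/\calP(J_C)$.
By Lemma~\ref{lem:specialize}, $\widehat E$ is acyclic. Its homology is the
Koszul homology of $x_1-y_1,\dots,x_n-y_n$ on $S/\calP(J_C)$, so this
sequence is regular.

(5)$\Rightarrow$(1). A homogeneous regular sequence can be permuted, so
each $x_i-y_i$ is a nonzerodivisor on $S/\calP(J_C)$. Hence no minimal
prime of $\calP(J_C)$ contains both $x_i$ and $y_i$, and no facet of
$\pC(C)$ is defective.

For the last assertion, the acyclic complex $\widehat E$ is minimal,
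because the substitution preserves degrees. The image of $\calP(J_C)$ is a
squarefree monomial ideal, and it contains $\prod_{i\in A}x_i$ exactly when
$A\cup\overline A\notin\pC(C)$. By Lemma~\ref{lem:faces}, this image is
$I(\sh(C))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:CM}}
We need to show that a defective facet obstructs linearity.

\begin{lemma}\label{lem:linear}
If $\calP(J_C)$ is componentwise linear, then $C$ is lopsided.
\end{lemma}

\begin{proof}
Suppose not. By Theorem~\ref{thm:equal}, $\pC(C)$ has a facet $W$ with a
defect $i$. Each minimal generator of $\calP(J_C)$ that divides
$x_iy_im_W$ is divisible by exactly one of $x_i$ and $y_i$. Call it an
\emph{$x$-generator} or a \emph{$y$-generator} accordingly. Both kinds
occur, since $W$ is a facet. Let $e$ be the least degree of an
$x$-generator. By symmetry, we may assume that some $y$-generator has
degree at most $e$.

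Let $f$ be an $x$-generator of degree $e$. As $|W|\ge e-1$, there is also a
monomial $f'\in\calP(J_C)$ of degree $e$ that divides $y_im_W$. The
monomials of degree $e$ in $\calP(J_C)$ generate an ideal whose syzygies
are generated by linear ones between pairs of monomials. Expressing the
syzygy between $f$ and $f'$ in terms of these, we find monomials
\[
f=f_0,\ f_1,\ \dots,\ f_r=f'
\]
of degree $e$ in $\calP(J_C)$, all dividing $\operatorname{lcm}(f,f')$,
such that each $\operatorname{lcm}(f_j,f_{j+1})$ has degree $e+1$.

Choose $j$ such that $f_j$ is divisible by an $x$-generator and $f_{j+1}$
is not. By the minimality of $e$, the monomial $f_j=x_ig$ is itself an
$x$-generator. So $g$ is transversal and divides $m_W$. The monomial
$f_{j+1}$ is divisible by a $y$-generator $y_ih$. Therefore
$\operatorname{lcm}(f_j,f_{j+1})=x_iy_ig$, and $h$ divides $g$.

Now the transversal monomials $x_ig$ and $y_ig$ both lie in $\calP(J_C)$.
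By \ref{N1}, neither divides a $\mu_c$ with $c\in C$. The same is then true
of $g$, and so $g\in\calP(J_C)$. This is impossible, as $g\mid m_W$ and $W$
is a face.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CM}]
An ideal with a linear resolution is componentwise linear. So, by
Lemma~\ref{lem:linear}, we may assume in (1) that $C$ is lopsided. Let $E$
be the minimal resolution of $\calP(J_C)$. By Theorem~\ref{thm:equal},
$\widehat E$ is the minimal resolution of $I(\sh(C))$, so one is linear if
and only if the other is. The substitution also takes the linear part of
$E$ to that of $\widehat E$. Lemma~\ref{lem:specialize} and \ref{H4} give
the statement on componentwise linearity.

For (2), recall that $\fI(C)^\vee$ equals $\calP(J_{C'})$ up to renaming
variables. By~\eqref{eq:complement}, $C'$ is lopsided exactly when $C$ is,
and in that case $I(\sh(C'))=I(\sh(C))^\vee$. Apply (1) to $C'$ and use
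\ref{H3}.
\end{proof}

\section{Two families of codes}\label{sec:families}

\subsection{Proof of Theorem~\ref{thm:families}(1)}
Call a subset of $[k]$ even or odd according to its size. We first choose a
family $Z$ of odd sets such that
\[
|Z|>2^k/(4k)\qquad\text{and}\qquad
|w\triangle w'|\ge4\quad\text{for distinct }w,w'\in Z .
\]
This is the usual construction of extended Hamming codes. Take distinct
vectors $h_1,\dots,h_k$ in $\bbF_2^{\,s}$, where $s=\lceil\log_2k\rceil$,
and group the $2^{k-1}$ odd sets $w$ by the value of $\sum_{i\in w}h_i$.
Two sets in one group cannot differ in exactly two elements. There are
fewer than $2k$ groups, and we let $Z$ be a largest one.

The code $C$ has the neurons in $[k]$ and, for each $w\in Z$, two further
neurons, whose $x$-variables we call $u_w$ and $v_w$. A set $c$ of neurons,
with $w=c\cap[k]$, is a codeword if and only if
\begin{itemize}
\item $w$ is even, or
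\item $w\in Z$ and $c$ contains neither of the two neurons attached to $w$.
\end{itemize}
For $w\subset[k]$, let $\nu_w=\prod_{i\in w}x_i\prod_{i\in[k]\sm w}y_i$.
Call the $k$ variables among $x_1,y_1,\dots,x_k,y_k$ that do not divide
$\nu_w$ \emph{opposite} to $w$. A transversal monomial that omits some
neuron of $[k]$ divides a $\mu_c$ with $c\cap[k]$ even. So \ref{N1} gives
\[
\calP(J_C)=\langle\nu_w\mid w\text{ odd},\ w\notin Z\rangle
+\langle\nu_wu_w,\ \nu_wv_w\mid w\in Z\rangle .
\]

To bound its projective dimension, we use the chain of ideals
\[
K_0=\calP(J_C)\ \subset\ K_1=\langle\nu_w\mid w\text{ odd}\rangle
\ \subset\ K_2=\prod_{i=1}^k\langle x_i,y_i\rangle .
\]
The minimal resolution of a product of ideals in disjoint variables is the
tensor product of their minimal resolutions, so $\pd K_2=k$.

For distinct even sets $w,w'$, we have
$\operatorname{lcm}(\nu_w,\nu_{w'})\in K_1$. Hence $K_2/K_1$ is, up to
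shifts, the direct sum of the modules $S/(K_1:\nu_w)$ for even $w$. The
ideal $K_1:\nu_w$ is generated by the variables opposite to $w$. Thus
$\pd(K_2/K_1)=k$, and $\pd K_1\le k$.

For $w\in Z$, a set that differs from $w$ in exactly two elements is odd
and is not in $Z$. It follows that $K_0:\nu_w$ is generated by $u_w$,
$v_w$, and the products of two distinct variables opposite to $w$. It also
follows that $\operatorname{lcm}(\nu_w,\nu_{w'})\in K_0$ for distinct
$w,w'\in Z$. So $K_1/K_0$ is, up to shifts, the direct sum of the modules
$S/(K_0:\nu_w)$ for $w\in Z$. The products of two opposite variables define
$k$ isolated points, whose Stanley--Reisner ring has projective dimension
$k-1$. Therefore $\pd(K_1/K_0)=k+1$, and
\[
\pd\calP(J_C)\le\max\{\pd K_1,\ \pd(K_1/K_0)-1\}=k .
\]

We turn to the factor ideal. The ideal $\fI(C):x_1y_1$ is the intersection
of the primes $\calP(P_Q)$ over the maximal intervals $Q\subset C$ in which
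neuron $1$ is free. Such an interval contains a codeword $c$ with
$w=c\cap[k]$ odd, so $w\in Z$. No other neuron of $[k]$ is free in $Q$,
since otherwise $Z$ would contain two sets differing in two elements. The
two neurons attached to $w$ are absent from all members of $Q$, and by
maximality all other neurons outside $[k]$ are free. Each $w\in Z$ gives
exactly one such interval. Its prime is generated by $u_w$, $v_w$, and
$k-1$ of the variables opposite to $w$.

Consequently, the monomials of $\fI(C):x_1y_1$ in the variables $u_w,v_w$
$(w\in Z)$ generate $\prod_{w\in Z}\langle u_w,v_w\rangle$. This ideal has
projective dimension $|Z|$, and \ref{H1} gives
$\pd\fI(C)\ge|Z|>2^k/(4k)$. \qed

\subsection{Proof of Theorem~\ref{thm:families}(2)}
Let $n=2\ell$. The first $\ell-1$ neurons will record a position
$p\in[\ell]$. Write $a_i=x_i$ and $b_i=y_i$ for $1\le i\le\ell-1$, and put
$a_0=b_\ell=1$. For $p\in[\ell]$, let $u_p=x_{\ell-1+p}$, and let $t_p$ be
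$x_n$ if $p$ is odd and $y_n$ if $p$ is even. Define
\[
g_p=a_{p-1}b_pu_pt_p,\qquad
I_0=\langle a_jb_i\mid1\le i<j\le\ell-1\rangle,\qquad
I_p=I_0+\langle g_1,\dots,g_p\rangle,
\]
and let $D=\{c\subset[n]\mid\mu_c\notin I_\ell\}$. In words, $c\in D$ if
and only if $c\cap[\ell-1]=[p-1]$ for some $p\in[\ell]$, called the
\emph{position} of $c$, and $u_pt_p\nmid\mu_c$.

We first check that $\calP(J_D)=I_\ell$. By \ref{N1},
$I_\ell\subset\calP(J_D)$. For the reverse inclusion, we must show that
each transversal monomial $m\notin I_\ell$ divides some $\mu_c$ with
$c\in D$. Let $j\ge0$ be the largest index with $a_j\mid m$, and let
$i\le\ell$ be the smallest with $b_i\mid m$. Then $j<i$, and the positions
compatible with $m$ are $j+1,\dots,i$. If there are at least two, fix a
state of neuron $n$ compatible with $m$, and choose $p\in\{j+1,j+2\}$ so
that $t_p\nmid\mu_c$. If $p$ is the only one, then $a_{p-1}b_p\mid m$. Hence
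one of $u_p,t_p$ does not divide $m$, and we choose $c$ so that this
variable does not divide $\mu_c$. In both cases, any completion compatible
with $m$ is a codeword.

Next we bound the regularity. The ideal $I_0$ is the edge ideal of a
bipartite graph with nested neighborhoods. The complement of such a graph
is chordal, so $\reg(S/I_0)\le1$ by Fr\"oberg's theorem~\cite{Froberg}. The
ideal $I_{p-1}:g_p$ is generated by
\begin{itemize}
\item the variables $b_i$ with $1\le i\le p-2$, and $a_j$ with
$p+1\le j\le\ell-1$,
\item the monomial $a_pb_{p-1}$, if $2\le p\le\ell-1$, and
\item the monomial $g_{p-1}=a_{p-2}b_{p-1}u_{p-1}t_{p-1}$, if $p\ge2$.
\end{itemize}
Indeed, the variables come from the generators $a_{p-1}b_i$ and $a_jb_p$ of
$I_0$, the last two monomials are coprime to $g_p$, and every other
generator of $I_{p-1}$ is divisible by a listed variable. The last two
monomials involve none of the listed variables. They have degree at most
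$4$, and their least common multiple has degree at most $5$. The Taylor
resolution thus gives $\reg(S/(I_{p-1}:g_p))\le3$. From the exact sequence
\[
0\longrightarrow\big(S/(I_{p-1}:g_p)\big)(-\deg g_p)
\longrightarrow S/I_{p-1}\longrightarrow S/I_p\longrightarrow0
\]
we obtain $\reg(S/I_p)\le\max\{\reg(S/I_{p-1}),\,3+4-1\}$. By induction,
$\reg(S/I_\ell)\le6$, that is, $\reg\calP(J_D)\le7$.

Finally, we claim that $m=x_ny_nu_1\cdots u_\ell$ is a minimal generator of
$\fI(D)$. By Lemma~\ref{lem:faces}, its support is a face of $\fC(D)$ only
if two codewords differ just in neuron $n$ and contain all of the neurons
$\ell,\dots,2\ell-1$. They would have the same position $p$, and one of
them would satisfy $u_pt_p\mid\mu_c$, which is impossible. So
$m\in\fI(D)$. On the other hand, the two words of position $p$ that contain
all of $\ell,\dots,2\ell-1$ except $\ell-1+p$ are codewords, so
$m/u_p\notin\fI(D)$. For either state of neuron $n$, there is a codeword of
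position $1$ or $2$ that contains all of $\ell,\dots,2\ell-1$. So $m/x_n$
and $m/y_n$ are not in $\fI(D)$ either. This proves the claim, and
$\deg m=\ell+2$. \qed

\begin{remark}
Besides the base of the exponential in Theorem~\ref{thm:main-intro}, we
leave open whether $\pd\fI(C)$ is bounded by a function of the projective
dimension of $J_C$ over $R$. By Proposition~\ref{prop:lifts}, that number
is at most the projective dimension of every lift.
\end{remark}

\end{document}
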